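\documentclass[runningheads,letterpaper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newcommand{\RR}{\mathbb{R}}

\begin{document}
\title{A Direct Charging Proof for Greedy Deferred Acceptance Auctions in
Spectrum Reallocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Direct Charging Proof for Spectrum Reallocation}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of Kim's welfare guarantee for the greedy deferred
acceptance auction that reassigns television stations to $k$ channels. Kim
obtained the ratio $1-e^{-1/\alpha}$ through submodular maximization. Here
$\alpha=2+\gamma$ for interval graphs and $\alpha=(2+\gamma)^2$ for disk graphs,
with $\gamma$ the ratio of the largest to the smallest length or radius, and
$\alpha=d$ for graphs of maximum degree at most $d\ge1$. We replace that analysis
with one charging argument, which handles all channels at once and all three
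classes alike. For the same algorithm, every $k\ge1$ and all nonnegative bids, it
gives the better ratio $1/\alpha$.
\end{abstract}

\section{Introduction}

Milgrom and Segal~\cite{MS14} proposed deferred acceptance (DA) auctions as a way
to buy back broadcast rights, and proved that these auctions are weakly group (WG)
strategy-proof. The stations that keep their rights must fit into $k$ channels
without interference. In other words, they must form a $k$-colorable set in the
interference graph.

Kim~\cite{Kim15} studied the auction that goes through the stations from the
highest bid to the lowest and puts each on the first channel where it fits. His
main theorem \cite[Theorem~1]{Kim15} shows that this rule is DA-implementable and
retains a $1-e^{-1/\alpha}$ fraction of the optimal welfare on interval, disk and
bounded-degree graphs, with $\alpha$ as in Theorem~\ref{thm:main} below. The proof
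passes to a second algorithm that fills one channel at a time, and views that
algorithm as maximizing a submodular function over families of independent sets.
It then extends the recurrence of Nemhauser et al.~\cite{NWF78} to approximate
oracles, and analyzes greedy independent sets to supply the oracle.

In this paper, we argue from a single property of the output: a station that is
skipped has $k$ selected neighbors whose bids are at least its own. Splitting its
bid evenly among them gives only $1/(\alpha+1)$, which falls short of Kim's ratio.
The extra $1$ arises because a selected station may belong to the optimum and must
then also pay for itself. Our observation is that such a station occupies one of
the optimum's $k$ channels throughout its range. Wherever it spends money on
itself, there is room for one fewer other station to be paid. Doing the accounting
point by point therefore removes the extra $1$.

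\paragraph{Our Contributions}
We prove Kim's theorem for all three graph classes, with $1-e^{-1/\alpha}$ improved
to $1/\alpha$. The proof consists of one count (Lemma~\ref{lem:charge}) and a check
of its hypothesis (Lemma~\ref{lem:halo}). It needs no second algorithm, no
submodularity and no recurrence over the channels, and it relies on no outside
result. Only the incentive claim in Corollary~\ref{cor:main} uses~\cite{MS14}. We do
not revisit the network and set cover results of~\cite{Kim15}.

\paragraph{Future Work}
Kim's method applies whenever independent sets in neighborhoods have bounded size.
Combined with sharper packing bounds, it gives better constants in special cases,
such as $1-e^{-1/5}$ for unit disks. Our count uses volume, and we do not know how
far it can exploit such bounds. The exact ratio of the algorithm on disk graphs is
also left open here.

\paragraph{Other Related Work}
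Comparing a disk with its enlargement by area is the standard packing argument, used
in~\cite{Kim15}; see also Marathe et al.~\cite{MBH95}. Passing from weights to
threshold sets is classical in the analysis of greedy algorithms~\cite{KH78}. For
bounded degree, the factor $d$ is known for greedy online call control with equal
benefits, by Pantziou et al.~\cite{PPS02}.

Our count is closest to the analysis of online edge coloring by Favrholdt and
Nielsen~\cite{FN03}, in which a colored edge covers its own share of the optimum and
passes on its surplus. Their ratio of about $0.4641<1/2$ for Next-Fit also shows that
Lemma~\ref{lem:charge} becomes false if $\alpha$ is only assumed to bound independent
sets in neighborhoods. Under that weaker assumption, Bakhshesh et al.~\cite{BFH17}
compare independent sets with $k$-dominating sets, and Caro et al.~\cite{CDHP25}
compare $k$-colorable sets with dominating sets.

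\section{Preliminaries}

Let $G=(V,E)$ be a finite interference graph, $k\ge1$ the number of channels, and
$w(v)\ge0$ the bid, or weight, of station $v$. The \emph{maximum weight $k$-colorable
subgraph problem} asks for a set of largest weight that is a union of $k$ independent
sets. As in~\cite{Kim15}, welfare is the total bid of the stations that keep their
rights. An algorithm is \emph{$\rho$-approximate} if it always obtains at least $\rho$
times the optimum.

In an \emph{interval graph} or \emph{disk graph}, the vertices are closed intervals or
closed disks of positive size, and two are adjacent when they intersect. We write
$\gamma$ for the ratio of the largest to the smallest length or radius.

\paragraph{Deferred Acceptance Auctions}
A DA auction maintains a set $A$ of active bidders, initially $V$. Each $v\in A$ has a
nonnegative score $s^A_v$ that is nondecreasing in $w(v)$ and otherwise depends only on
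$A$ and the bids outside $A$. While some score is positive, a bidder of highest score
leaves $A$. At the end, each bidder in $A$ sells its right and is paid the highest bid
at which it would still have sold. With finite bid spaces, every such auction is
WG-strategy-proof~\cite{MS14}: no coalition has a misreport that strictly benefits all
of its members. A greedy algorithm is \emph{DA-implementable} if, for some choice of
scores, the vertices that leave $A$ are exactly those it selects, in the same order.

\paragraph{Notations}
We write $w(U)=\sum_{v\in U}w(v)$ and $U_\theta=\{v\in U: w(v)>\theta\}$. Ties are
broken by one fixed order on $V$.

\section{Radio Spectrum Reallocation}

We first state the guarantee and describe the auction. The approximation ratio is
proved in Section~\ref{sec:approx}.

\subsection{Main Results}

\begin{algorithm}[t]
\caption{First-Fit by Weight \cite{Kim15}}\label{alg:greedy}
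\begin{algorithmic}[1]
\State Start with empty classes $I_1,\dots,I_k$
\For{each $v\in V$, from heaviest to lightest}
  \State Add $v$ to the first class containing no neighbor of $v$; if there is none,
  skip $v$
\EndFor
\State \Return $I_1\cup\dots\cup I_k$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\alpha=2+\gamma$ if $G$ is an interval graph, $\alpha=(2+\gamma)^2$ if $G$ is a
disk graph, and $\alpha=d$ if $G$ has maximum degree at most $d\ge1$. For every $k\ge1$
and all nonnegative weights, Algorithm~\ref{alg:greedy} is DA-implementable and
$1/\alpha$-approximate for the maximum weight $k$-colorable subgraph problem. In
particular, it is $(1-e^{-1/\alpha})$-approximate.
\end{theorem}

\begin{proof}
(DA-implementability) We follow~\cite{Kim15}. Let $I^A_1,\dots,I^A_k$ be the classes
that the algorithm builds when run on $V\setminus A$ alone, and set
\begin{equation}\label{eq:score}
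s^A_v=\begin{cases}
1+w(v) & \text{if some $I^A_i$ contains no neighbor of $v$,}\\
0 & \text{otherwise.}
\end{cases}
\end{equation}
These scores have the required form. Suppose that $V\setminus A$ is the set selected so
far. Skipping a vertex changes no class, so the $I^A_i$ are the current classes. Classes
only grow, so the vertices already skipped have score $0$. Hence the highest positive
score belongs to the next vertex selected, and all scores vanish exactly when no further
vertex is selected.

(Approximation) The ratio $1/\alpha$ is proved in Section~\ref{sec:approx}. The last
assertion follows from $1-e^{-x}\le x$. \qed
\end{proof}

Kim's scores have $w(v)$ in place of $1+w(v)$. This affects only stations that bid zero,
so the welfare is the same. Combining the theorem with~\cite{MS14} gives the guarantee for
the auction.

\begin{corollary}\label{cor:main}
For $G$ and $\alpha$ as in Theorem~\ref{thm:main} and finite bid spaces, the DA auction
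with scores~\eqref{eq:score} is WG-strategy-proof and $1/\alpha$-approximate for spectrum
reallocation.
\end{corollary}

\subsection{Proof of Theorem~\ref{thm:main} (Approximation)}\label{sec:approx}

We give each vertex $u$ a \emph{range} $R_u$ and a \emph{halo} $H_u\supseteq R_u$,
measurable sets in a space with measure $\mu$, such that:
\begin{itemize}
\item[(a)] $\mu(R_u)\ge1$ and $\mu(H_u)\le\alpha$;
\item[(b)] distinct vertices with intersecting ranges are adjacent;
\item[(c)] if $u$ and $v$ are adjacent, then $R_v\subseteq H_u$ or
$\mu\bigl(R_v\cap(H_u\setminus R_u)\bigr)\ge1$.
\end{itemize}
The picture to keep in mind is a disk $R_u$ inside a larger concentric disk $H_u$. A
neighbor either stays inside the halo or crosses the ring $H_u\setminus R_u$.

\begin{lemma}\label{lem:charge}
Assume (a)--(c). Let $O,S\subseteq V$, where $O$ is $k$-colorable and every vertex of
$O\setminus S$ has at least $k$ neighbors in $S$. Then $|O|\le\alpha|S|$.
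\end{lemma}

\begin{proof}
Each $u\in S$ places one coin at every point of $H_u$. Measuring money by $\mu$, the total
is at most $\alpha|S|$. Each $u\in S\cap O$ takes back its own coins on $R_u$, and so
collects at least $1$. The coins left at a point $x$ are shared equally among the vertices
of $O\setminus S$ whose ranges contain $x$. It suffices to show that each
$v\in O\setminus S$ also collects at least $1$.

Fix $k$ neighbors of $v$ in $S$. Call such a neighbor $u$ \emph{near} if
$R_v\subseteq H_u$ and \emph{far} otherwise, and let $m$ be the number of far ones. For
$x\in R_v$, let $t(x)$ count the far neighbors with $x\in H_u\setminus R_u$, and let $p$
count the near neighbors that took back their coin at $x$. Then at least $k-m-p+t(x)$ coins
are left at $x$. By~(b), at most $k$ vertices of $O$ have $x$ in their range. The $p$
neighbors are among them, so at most $k-p$ vertices share these coins. The share of $v$ at
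$x$ is therefore at least
\[
\frac{k-m-p+t(x)}{k-p}\;=\;1-\frac{m-t(x)}{k-p}\enspace.
\]
If $m=0$, this equals $1$, and $v$ collects at least $\mu(R_v)\ge1$. Otherwise it is at
least $t(x)/m$, because $k-p\ge m\ge t(x)$. By~(c), each far neighbor contributes at least
$1$ to $\int_{R_v}t\,d\mu$, so $v$ collects at least $\frac1m\int_{R_v}t\,d\mu\ge1$. \qed
\end{proof}

\begin{lemma}\label{lem:halo}
For $G$ and $\alpha$ as in Theorem~\ref{thm:main}, there are ranges and halos satisfying
(a)--(c).
\end{lemma}

\begin{proof}
(Interval and disk graphs) Let $R_u$ be the given ball in $\RR^D$, where $D=1$ or $2$.
Scale so that its radius $r_u$ lies in $[1,\gamma]$, and normalize volume so that a ball of
radius $1$ has measure $1$. Let $H_u$ be the concentric ball of radius $r_u+2$. Then (a)
and (b) hold with $\alpha=(2+\gamma)^D$.

For (c), suppose that $R_v$ meets $R_u$ but is not contained in $H_u$. Since $R_v$ is a
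union of unit balls, we can slide a unit ball inside $R_v$ from a position that meets $R_u$
to a position not contained in $H_u$. The distance from its center to that of $R_u$ starts
at most $r_u+1$ and ends above $r_u+1$. When this distance equals $r_u+1$, the unit ball
lies in $H_u\setminus R_u$ except for one point.

(Bounded-degree graphs) Let $R_u$ consist of the edges at $u$, padded with private dummy
elements to size $d$, and give every element measure $1/d$. Let $H_u$ be the union of the
ranges of $u$ and its neighbors. Then (b) and (c) are immediate. Each neighbor adds at most
$d-1$ elements to $R_u$, so $\mu(H_u)\le(d+d(d-1))/d=d$, which gives~(a). \qed
\end{proof}

Finally, let $S$ be the output of Algorithm~\ref{alg:greedy} and $O$ an optimal solution.
When a vertex is skipped, each of the $k$ disjoint classes already contains a neighbor of it
that is at least as heavy. So for every $\theta\ge0$, each vertex of
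$O_\theta\setminus S_\theta$ has at least $k$ neighbors in $S_\theta$.
Lemmas~\ref{lem:charge} and~\ref{lem:halo} now give
\[
w(O)=\int_0^\infty|O_\theta|\,d\theta\;\le\;\alpha\int_0^\infty|S_\theta|\,d\theta
=\alpha\,w(S)\enspace,
\]
and Theorem~\ref{thm:main} is proved. \qed

\begin{remark}
For interval graphs, the ratio $1/(2+\gamma)$ is tight for every $k$ in the limit as
$\gamma$ decreases to an integer $j\ge1$. An interval of length $\gamma=j+\varepsilon$ can
meet $j+2$ pairwise disjoint unit intervals. Take $k$ copies of each, with weight
$1+\varepsilon$ on the long intervals and $1$ on the others. The algorithm obtains
$k(1+\varepsilon)$, while the unit intervals give $k(j+2)$.
\end{remark}

\begin{thebibliography}{9}

\bibitem{BFH17}
D.~Bakhshesh, M.~Farshi, and M.~Hasheminezhad.
Complexity results for $k$-domination and $\alpha$-domination problems and their variants.
arXiv:1702.00533, 2017.

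\bibitem{CDHP25}
Y.~Caro, R.~Davila, M.~A. Henning, and R.~Pepper.
Independence, induced subgraphs, and domination in $K_{1,r}$-free graphs.
arXiv:2501.05291, 2025.

\bibitem{FN03}
L.~M. Favrholdt and M.~N. Nielsen.
On-line edge-coloring with a fixed number of colors.
\emph{Algorithmica}, 35, 2003.

\bibitem{Kim15}
A.~Kim.
Welfare maximization with deferred acceptance auctions in reallocation problems.
arXiv:1507.01353, 2015.

\bibitem{KH78}
B.~Korte and D.~Hausmann.
An analysis of the greedy heuristic for independence systems.
\emph{Annals of Discrete Mathematics}, 2:65--74, 1978.

\bibitem{MBH95}
M.~V. Marathe, H.~Breu, H.~B. Hunt, S.~S. Ravi, and D.~J. Rosenkrantz.
Simple heuristics for unit disk graphs.
\emph{Networks}, 25(2):59--68, 1995.

\bibitem{MS14}
P.~Milgrom and I.~Segal.
Deferred-acceptance auctions and radio spectrum reallocation.
In \emph{Proc. 15th ACM Conference on Economics and Computation}, pages 185--186, 2014.

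\bibitem{NWF78}
G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher.
An analysis of approximations for maximizing submodular set functions~I.
\emph{Mathematical Programming}, 14(1):265--294, 1978.

\bibitem{PPS02}
G.~E. Pantziou, G.~P. Pentaris, and P.~G. Spirakis.
Competitive call control in mobile networks.
\emph{Theory of Computing Systems}, 35, 2002.

\end{thebibliography}
\end{document}
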